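# Residual rates of the simultaneous Bregman projection method for split equality problems in $p$-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residual $\|Ax_n-By_n\|$ of the simultaneous Bregman projection scheme of Che, Li and Tan for consistent split equality problems, without fixed point mappings, in $p$-uniformly convex and uniformly smooth Banach spaces. The step size is constant and is normalized to a number $\kappa\in(0,1)$. The best of the first $n$ residuals is $O(n^{-1/p})$. We prove that the $n$-th residual is $O(n^{-\vartheta})$, where $\vartheta=\frac{1-\kappa}{p(1+(p-1)\kappa)}$, and that no larger exponent is valid for this class of spaces. A loss persists when all three spaces are $L_p[0,1]$ with $p>2$. There the worst-case exponent falls short of $1/p$, for every $\kappa$, by an amount of exact order $\kappa^{2(p-1)/(p-2)}$. Each lower bound is realized along a subsequence by one fixed problem.

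**Keywords:** Split equality problem, Bregman projection, simultaneous iterative method, last iterate, convergence rate, uniformly convex, uniformly smooth.

**2020 MSC:** 47J25, 65J10, 90C25, 46B20.

## 1. Introduction

The split equality problem of Moudafi [6] is to find
$$x\in C,\ y\in Q\quad\text{such that}\quad Ax=By, \tag{1.1}$$
where $C\subset E_1$ and $Q\subset E_2$ are closed convex sets, and $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded linear operators. Moudafi and Al-Shemas [7] treated it by a simultaneous iteration in Hilbert spaces. Che, Li and Tan [2] carried this iteration over to $p$-uniformly convex and uniformly smooth Banach spaces. When their two fixed point mappings are identities and the step size is constant, their scheme reads
$$\begin{cases}x_{n+1}=\Pi_CJ^{-1}\big(Jx_n-\gamma A^*J(Ax_n-By_n)\big),\\ y_{n+1}=\Pi_QJ^{-1}\big(Jy_n+\gamma B^*J(Ax_n-By_n)\big).\end{cases}\tag{1.2}$$
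Here $J$ is the duality mapping with gauge $t^{p-1}$ and $\Pi$ is the Bregman projection. We assume that (1.1) is consistent and that $(x_1,y_1)\in C\times Q$. With $\frac1p+\frac1q=1$ and the constants $C_q$ of Lemma 2.1, define the *normalized step size*
$$\kappa=\frac{\gamma^{q-1}}q\big(C_q(E_1)\|A\|^q+C_q(E_2)\|B\|^q\big).$$

For $\kappa<1$, the argument of [2] shows that the residuals $r_n=\|Ax_n-By_n\|$ satisfy $\sum r_n^p<\infty$. In the Euclidean experiment of [2, Example 5.1] they are observed to decrease. If they always did, we would have $r_n=o(n^{-1/p})$. How fast does the residual really tend to zero in Banach spaces?

To make the question precise, let $\Theta(E,F;\kappa)$ be the supremum of all $\theta$ such that $r_n=O(n^{-\theta})$ for every run of (1.2) with $E_1=E_2=E$, $E_3=F$ and normalized step size $\kappa$. The implied constant may depend on the problem and the starting point. Put
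$$\vartheta(\kappa)=\frac{1-\kappa}{p\,(1+(p-1)\kappa)}=\frac1p-\frac{\kappa}{1+(p-1)\kappa}.$$
Our answer has two parts. First, for $p\ge2$ and $0<\kappa<1$, every run satisfies $r_n=O(n^{-\vartheta(\kappa)})$, and
$$\inf_{E,F}\Theta(E,F;\kappa)=\vartheta(\kappa),\tag{1.3}$$
where $E$ and $F$ range over the $p$-uniformly convex and uniformly smooth spaces. Second, for $p>2$ there are constants $c_p,c_p'>0$ such that, for $L_p=L_p[0,1]$ and $0<\kappa<1$,
$$c_p\,\kappa^{\frac{2(p-1)}{p-2}}\le\frac1p-\Theta(L_p,L_p;\kappa)\le c_p'\,\kappa^{\frac{2(p-1)}{p-2}}.\tag{1.4}$$
Thus no constant step size, however small, guarantees the rate $n^{-1/p}$ in $L_p$, although the function $\|Ax-By\|^p$ being minimized is twice differentiable.

The closest earlier result known to us is due to Zamani and Glineur [13]. They found that the last iterate of the Euclidean subgradient method with Polyak's step has worst-case error of order $n^{-1/4}$ on nonsmooth functions. The connection is that (1.2) is a mirror subgradient method for $\|Ax-By\|$ with steps $\gamma r_n^{p-1}$. Upper bounds whose exponent depends on the step size were obtained for Euclidean stochastic gradient descent by Attia et al. [1]. For Bregman methods, see [5] for best-iterate bounds with Polyak-type steps and [8] for rates of asymptotic regularity.

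Our upper bounds compare each iterate with earlier ones, following Shamir and Zhang [10]. Our lower bounds borrow two ideas: activating a new coordinate at each step [4], and fitting a problem to a prescribed trajectory [11]. The additional difficulty here is that the objective must be a fixed uniformly convex and uniformly smooth norm, and that the exact constant $C_q$ must be matched.

Section 2 collects the tools. Section 3 proves (1.3), Section 4 applies the method to prove (1.4), and Section 5 gives a finite-dimensional example with increasing residuals.

## 2. Preliminaries

Fix $1<q\le2\le p$ with $\frac1p+\frac1q=1$. We call a real Banach space *admissible* if it is $p$-uniformly convex and uniformly smooth. In such a space, $J$ is the derivative of $\frac1p\|\cdot\|^p$, and $J^{-1}$ is the derivative of $\frac1q\|\cdot\|^q$ on the dual. The Bregman distance
$$\Delta(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p$$
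satisfies
$$\Delta(x,z)=\Delta(x,y)+\Delta(y,z)+\langle Jx-Jy,y-z\rangle.\tag{2.1}$$
The point $\Pi_Cx$ minimizes $\Delta(x,\cdot)$ on $C$, and for $u\in C$ we have (see [9])
$$u=\Pi_Cx\iff Jx-Ju\ \text{ attains its maximum over }C\text{ at }u.\tag{2.2}$$

**Lemma 2.1** ([12]). *A uniformly convex and uniformly smooth space $E$ is admissible if and only if, for some constant $C_q$,*
$$\|\xi+\eta\|^q\le\|\xi\|^q+q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\qquad\xi,\eta\in E^*.$$

We write $C_q(E)$ for the least such constant. Combining the lemma with Young's inequality $\frac1p\|y\|^p\ge\langle Jx+\eta,y\rangle-\frac1q\|Jx+\eta\|^q$ gives
$$\langle\eta,y-x\rangle\le\Delta(x,y)+\tfrac1qC_q(E)\|\eta\|^q.\tag{2.3}$$
If $X$ is admissible, then $\ell_p(X)$ and its dual are uniformly convex by Day's theorem [3]. Its duality mapping acts coordinatewise. Hence $\ell_p(X)$ is admissible and $C_q(\ell_p(X))=C_q(X)$.

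**Lemma 2.2.** *Let $(e_i)\subset\ell_p$ and $(e_i^*)\subset\ell_q$ be bounded families with $\langle e_i^*,e_i\rangle=1$ and $\sup_{i\ne j}|\langle e_i^*,e_j\rangle|<1$. For every $\varepsilon>0$ there is an equivalent admissible norm $\|\cdot\|_F$ on $\ell_p$ whose duality mapping sends each $e_i$ to $e_i^*$, and which satisfies*
$$\|y\|_F\le\sup_i|\langle e_i^*,y\rangle|+\varepsilon\|y\|.$$

*Proof.* Fix $R>\max\{2/\varepsilon,\,2\sup\|e_i\|\}$. For small $t>0$, put
$$c_i=1-t\|e_i\|^p,\qquad f_i=c_i^{-1/p}e_i,\qquad f_i^*=c_i^{-1/q}(e_i^*-tJe_i).$$
Then $\langle f_i^*,f_i\rangle=1$, and $f_i,f_i^*$ differ from $e_i,e_i^*$ by $O(t)$, uniformly in $i$. Let
$$D=\{y:\ \|y\|\le R,\ \ |\langle f_i^*,y\rangle|\le1-t\|f_i^*\|\text{ for all }i\},$$
and let $\nu$ be the norm with unit ball $D+tB_{\ell_p}$. Its dual norm $\nu^*$ is the sum of $t\|\cdot\|_q$ and an equivalent norm. So $\nu^*$ is uniformly convex and $\nu$ is uniformly smooth.

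Clearly $\nu^*(f_i^*)\le1$. Let $g_i$ be the unit vector of $\ell_p$ with $\langle f_i^*,g_i\rangle=\|f_i^*\|$. For small $t$, all the vectors $f_i-tg_i$ belong to $D$: the $i$-th constraint holds with equality, and the others hold by the hypothesis. Hence $\nu(f_i)\le1$. The duality mapping of $\nu$ therefore sends $f_i$ to $f_i^*$, and so it sends $e_i$ to $e_i^*-tJe_i$.

Set $\|y\|_F^p=\nu(y)^p+t\|y\|^p$. The duality mapping of this norm sends $e_i$ to $e_i^*$. The norm is $p$-uniformly convex by Clarkson's inequality. It is uniformly smooth because the space embeds isometrically in $(\ell_p,\nu)\oplus_p\ell_p$. Finally, $\nu$ is at most the gauge of $D$, so
$$\|y\|_F\le\sup_i|\langle e_i^*,y\rangle|+\big(R^{-1}+O(t)+t^{1/p}\big)\|y\|.\qquad\square$$

The next lemma turns a family of finite runs into one infinite run.

**Lemma 2.3.** *Let $E,F$ be admissible, $\gamma,\theta>0$ and $0<\kappa_0<\kappa<1$. Suppose that for every $N$ we are given an operator $A_N:E\to F$ with $\gamma^{q-1}C_q(E)\|A_N\|^q/q\le\kappa_0$, a closed convex set $C_N\subset E$, and points $x_1^N,x_*^N\in C_N$ of norm $O(N^\theta)$. Suppose also that the iterates*
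$$x_{n+1}^N=\Pi_{C_N}J^{-1}\big(Jx_n^N-\gamma A_N^*JA_N(x_n^N-x_*^N)\big)\tag{2.4}$$
*satisfy $\inf_N\|A_N(x_N^N-x_*^N)\|>0$. Then $\Theta(\ell_p(E),\ell_p(F);\kappa)\le\theta$.*

*Proof.* Put $t_i=i^{-1}2^{-i\theta}$ for $i\ge1$. The vectors $x_1=(t_ix_1^{2^i})_i$ and $x_*=(t_ix_*^{2^i})_i$ belong to $\ell_p(E)$. Let
$$A=\bigoplus_iA_{2^i},\qquad C=\{x\in\ell_p(E):x(i)\in t_iC_{2^i}\text{ for all }i\}.$$
Take $Q=\{y\}$ with $\|y\|$ large, and take $B$ with $By=Ax_*$ and $\|B\|=\|Ax_*\|/\|y\|$. The problem is consistent, and its normalized step size is less than $\kappa$. We make it equal to $\kappa$ by adding to $B$ a suitable multiple of a nonzero operator vanishing at $y$.

The mappings $J$ and $\Pi_C$ act coordinatewise, and (2.4) commutes with dilations. So the $i$-th coordinate of $x_n$ in (1.2) is $t_ix_n^{2^i}$. It follows that $r_{2^i}\ge c\,i^{-1}2^{-i\theta}$ for some $c>0$. $\square$

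## 3. The residual rate of the scheme (1.2)

**Theorem 3.1.** *Let $E_1,E_2,E_3$ be admissible, let $(x^*,y^*)$ solve (1.1), and let $0<\kappa<1$. Put $\Gamma=\Delta(x_1,x^*)+\Delta(y_1,y^*)$. Then the iterates of (1.2) satisfy*
$$\|Ax_n-By_n\|\le e\left(\frac{\Gamma}{(1-\kappa)\gamma}\right)^{1/p}n^{-\vartheta(\kappa)},\qquad n\ge1.$$

*Proof.* For $z=(x,y)$ write $Gz=Ax-By$ and $r(z)=\|Gz\|$, and let $\Delta$ be the sum of the two Bregman distances. Put $w_n=\gamma r_n^{p-1}$ and $d_n=\|Gz_{n+1}-Gz_n\|$. If some residual vanishes, the iteration is stationary from then on. We may therefore assume that the residuals below are positive. Let $u_n$ be the unit functional norming $Gz_n$.

By (2.1) and (2.2), every $z\in C\times Q$ satisfies
$$\Delta(z_n,z)-\Delta(z_{n+1},z)\ge\Delta(z_n,z_{n+1})+w_n\langle u_n,Gz_{n+1}-Gz\rangle.\tag{3.1}$$
Apply (2.3) in $E_1$ and $E_2$ with $\eta=\gamma t^{p-1}A^*u$ and $\eta=-\gamma t^{p-1}B^*u$, where $u$ is a unit functional norming $Gz_{n+1}-Gz_n$. Adding the results gives
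$$\Delta(z_n,z_{n+1})\ge\gamma t^{p-1}(d_n-\kappa t),\qquad t\ge0.\tag{3.2}$$
Take $t=r_n$ and use $\langle u_n,Gz_{n+1}\rangle\ge r_n-d_n$. Then
$$\Delta(z_n,z)-\Delta(z_{n+1},z)\ge w_n\big((1-\kappa)r_n-r(z)\big).\tag{3.3}$$
With $z=z^*=(x^*,y^*)$, this gives $\Delta(z_j,z^*)\le\Gamma$ and $\sum_jr_j^p\le\Lambda:=\Gamma/((1-\kappa)\gamma)$.

Fix $n$. Choose $m\le n$ with $r_m^p\le\Lambda/n$, and let $r_N$ be the largest of $r_m,\dots,r_n$. For $m\le j\le N$, put
$$S_j=(1-\kappa)\sum_{i=j}^Nw_ir_i,\qquad T_j=\sum_{i=j}^Nw_i,\qquad\Psi_j=S_jT_j^{\kappa-1}.$$
Summing (3.3) gives $\Delta(z_j,z)\ge S_j-T_jr(z)$. The choices $z=z^*$ and $z=z_j$ yield
$$S_j\le\Gamma,\qquad S_j\le T_jr_j.\tag{3.4}$$
For $m\le j<N$ let $h_j=w_j/T_{j+1}$, so that $h_j\le1$. By (3.4),
$$S_{j+1}=S_j-(1-\kappa)w_jr_j\le S_j\,\frac{1+\kappa h_j}{1+h_j}.$$
Hence
$$\frac{\Psi_{j+1}}{\Psi_j}\le\frac{1+\kappa h_j}{(1+h_j)^\kappa}\le e^{\kappa h_j^2/2}.$$
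Since $h_j^2\le2w_N(T_{j+1}^{-1}-T_j^{-1})$, we have $\sum h_j^2\le2$. Using (3.4) once more,
$$(1-\kappa)\gamma^\kappa r_N^{1+(p-1)\kappa}=\Psi_N\le e^\kappa\Psi_m\le e^\kappa\Gamma^\kappa r_m^{1-\kappa}.$$
Because $(1-\kappa)^{\kappa-1}\le e^\kappa$, it follows that
$$r_N^{1+(p-1)\kappa}\le e^{2\kappa}\Lambda^{\kappa}(\Lambda/n)^{(1-\kappa)/p}.$$
The assertion follows from $r_n\le r_N$ and $2\kappa\le1+(p-1)\kappa$. $\square$

The next theorem completes the proof of (1.3). We write $\ell_b^2$ for the plane with the $\ell_b$ norm.

**Theorem 3.2.** *Let $0<\kappa<1$, and assume one of the following.*

(a) *$\theta>\vartheta\big(\frac{\kappa}{2-\kappa}\big)$, and $X$ is any nonzero admissible space.*

(b) *$\theta>\vartheta(\kappa)$, and $X=\ell_b^2$ with $b>1$ sufficiently close to $1$, depending on $p,\kappa,\theta$.*

*Then there is an admissible space $F$, isomorphic to $\ell_p$, with $\Theta(\ell_p(X),F;\kappa)<\theta$. The problem that shows this has $C=\ell_p(X)$ and a one-point set $Q$.*

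We shall superpose a slow drift, along which the residual grows, and a fast oscillation, which makes the drift compatible with (1.2).

Fix $\alpha\in(0,1)$. Given $\tau_*\ge4$ and $N\ge1$, define positive numbers backwards by
$$\tau_{N+1}=\tau_*,\qquad\tau_n-\tau_n^{-\alpha(p-1)}=\tau_{n+1}\quad(n\le N).$$
Put $a_n=\tau_n^{-\alpha}$ for $n\le N+1$ and $a_n=a_{N+1}$ for $n>N+1$. Thus $\tau_n-\tau_{n+1}=a_n^{p-1}\le1$ for $n\le N$.

In the constructions below, $1\le n\le N$ and $1\le m\le N+1$. The symbol $o(1)$ refers to $\tau_*\to\infty$ and is uniform in $N,n,m$. For instance, $a_{n+1}/a_n=1+o(1)$.

Comparison with an integral gives $\sum_{n=1}^Na_n^p\le\tau_1^{1-\alpha}/(1-\alpha)$. By the mean value theorem, consecutive values of $\tau_n^{1+(p-1)\alpha}$ differ by at most $p$. So, for fixed $\tau_*$,
$$\tau_1^{(1-\alpha)/p}=O(N^{\vartheta(\alpha)}),\qquad a_N\ge(\tau_*+1)^{-\alpha}.\tag{3.5}$$

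A *motion* assigns to each pair $(\tau_*,N)$ vectors $x_1,\dots,x_{N+1},x_*\in\ell_p(X)$, an operator $V:\ell_p(X)\to\ell_p$, and functionals $g_n\in\ell_q$, such that
$$Jx_n-Jx_{n+1}=a_n^{p-1}V^*g_n,\tag{3.6}$$
and such that
$$\|V\|,\qquad\|g_n\|,\qquad a_m^{-1}\|V(x_m-x_*)\|,\qquad\tau_1^{-(1-\alpha)/p}(\|x_1\|+\|x_*\|)$$
are bounded independently of $\tau_*,N,n,m$. Its *matrix* is
$$M(n,m)=\frac{\langle Jx_n-Jx_{n+1},x_m-x_*\rangle}{a_n^{p-1}a_m}=\frac{\langle g_n,V(x_m-x_*)\rangle}{a_m}.$$
The direct sum of two motions is a motion, and the matrices add.

Both of our motions are built from a segment in $X^*$. For $\xi,\eta\in X^*$ with $\eta\ne0$, let
$$\varphi(t)=\langle\eta,J^{-1}(\xi+t\eta)-J^{-1}\xi\rangle,\qquad0\le t\le1.$$
This function is continuous and strictly increasing, with $\varphi(0)=0$. Multiplying $(\xi,\eta)$ by $c>0$ multiplies $\varphi$ by $c^q$.

**Lemma 3.3.** *Let $0<\kappa<1$. Assume that $\alpha<\kappa/(2-\kappa)$ and $X\neq\{0\}$ is admissible, or that $\alpha<\kappa$ and $X=\ell_b^2$ with $b>1$ sufficiently close to $1$. Then there is a motion with finitely supported vectors such that*
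$$\|V\|=o(1),\qquad M(n,m)=k(\tau_m/\tau_n)+o(1),$$
*where $k$ is a continuous function on $(0,\infty)$ with $1-\kappa<k(1)\le\sup|k|<1$.*

*Proof.* *Step 1: the segment.* For $\beta\in(0,1)$ and $0\le\rho\le1$, put
$$I(\rho)=\beta\int_0^\rho v^{\alpha-1}\varphi(1-\beta+\beta v)\,dv.$$
We choose $\xi,\eta,\beta$ so that
$$\int_0^1\varphi<\kappa I(1),\qquad\max_{0\le\rho\le1}\big[\rho^\alpha\varphi(1-\beta+\beta\rho)-I(\rho)\big]<I(1).\tag{3.7}$$
These conditions are homogeneous in $\varphi$. They are also stable under perturbations that are small in $L_1[0,1]$ and uniformly small on $[1-\beta,1]$.

In the first case, take $\|\xi\|=1$ and $\eta=h\xi$. As $h\downarrow0$, the function $\varphi(t)/((q-1)h^2)$ tends uniformly to $t$. For this limit and $\beta=(1+\alpha)/2$,
$$I(\rho)=\beta\rho^\alpha\Big(\frac{1-\beta}\alpha+\frac\rho2\Big),\qquad I(1)=\frac{\beta}{2\alpha}.$$
The first inequality in (3.7) becomes $\alpha<\kappa/(2-\kappa)$. The bracket in the second equals
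$$\rho^\alpha\big[(1-\beta)(1-\beta/\alpha)+\beta\rho/2\big]\le\beta/2<I(1).$$

In the second case, $X^*=\ell_s^2$ with $s=b/(b-1)$. Take $\xi=(1,1)$ and $\eta=h(1,-1)$, where $h=s^{-1/2}$. Writing $R=(1-ht)/(1+ht)$, we have
$$\varphi(t)/h=(1+ht)^{q-1}(1+R^s)^{q/s-1}(1-R^{s-1}).$$
As $s\to\infty$, this tends to $1$ boundedly, and uniformly on compact subsets of $(0,1]$. For the limit function, $I(1)=\beta/\alpha$. So (3.7) holds for any fixed $\beta\in(\alpha/\kappa,1)$ and all large $s$.

*Step 2: the function $k$.* For $0<\varepsilon<1$, define
$$\lambda(v)=\begin{cases}1-\beta+\beta\max\{v,\varepsilon\},&0\le v\le1,\\ \max\{0,\,1-(v-1)/\varepsilon\},&v\ge1.\end{cases}$$
Put $f=\varphi\circ\lambda$ and
$$k(\rho)=\rho^\alpha\int_0^\infty v^{\alpha-1}\lambda'(v)f(\rho v)\,dv=\beta\int_{\varepsilon\rho}^{\rho}v^{\alpha-1}f(v)\,dv-\frac{\rho^\alpha}\varepsilon\int_1^{1+\varepsilon}v^{\alpha-1}f(\rho v)\,dv.$$
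Write the last expression as $k_+(\rho)-k_-(\rho)$. Both terms are nonnegative, and $k_-(\rho)=0$ for $\rho\ge1+\varepsilon$. The following statements hold up to errors that tend to zero with $\varepsilon$, uniformly in $\rho$:

- $k_+(\rho)\le I(1)$ for all $\rho$, and $k(1)=I(1)-\int_0^1\varphi$.
- For $\rho<1+\varepsilon$ and $\bar\rho=\min\{\rho,1\}$, we have $k_+(\rho)=I(\bar\rho)$ and $k_-(\rho)\le\bar\rho^\alpha\varphi(1-\beta+\beta\bar\rho)$.

By (3.7), we can therefore fix $\varepsilon$ with $k(1)>(1-\kappa)\sup|k|$. After rescaling $(\xi,\eta)$, we have $1-\kappa<k(1)\le\sup|k|<1$. The function $k$ is continuous and tends to zero at $0$ and $\infty$. Hence it is uniformly continuous as a function of $\log\rho$.

*Step 3: the motion.* For integers $\sigma\in[\tau_*/2,\tau_1/\varepsilon]$, define
$$x_m(\sigma)=\sigma^{-\alpha/p}J^{-1}\big(\xi+\lambda(\tau_m/\sigma)\eta\big),\qquad x_*(\sigma)=\sigma^{-\alpha/p}J^{-1}\xi,$$
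$$(Vx)(\sigma)=\sigma^{-\alpha/q-1/p}\langle\eta,x(\sigma)\rangle,\qquad g_n(\sigma)=\sigma^{1/p}\,\frac{\lambda(\tau_n/\sigma)-\lambda(\tau_{n+1}/\sigma)}{\tau_n-\tau_{n+1}}.$$
All other coordinates are zero. Then (3.6) holds, $\|V\|=o(1)$, and $\|x_1\|^p+\|x_*\|^p=O(\tau_1^{1-\alpha})$.

The sequence $g_n$ is supported in $[\tau_n/4,\tau_n/\varepsilon]$ and satisfies $|g_n(\sigma)|\le\sigma^{-1/q}/\varepsilon$. So its norm is bounded. Moreover,
$$V(x_m-x_*)(\sigma)=\sigma^{-\alpha-1/p}f(\tau_m/\sigma)$$
on the chosen coordinates. This vanishes for $\sigma<\tau_m/2$, so $\|V(x_m-x_*)\|=O(a_m)$.

Finally, $a_mM(n,m)$ is the mean over $\tau\in[\tau_{n+1},\tau_n]$ of
$$\sum_\sigma\sigma^{-\alpha-1}\lambda'(\tau/\sigma)f(\tau_m/\sigma).$$
As a function of real $\sigma$, the summand is supported in $[\tau/2,\tau/\varepsilon]$. It has total variation $O(\tau^{-\alpha-1})$ and integral $a_mk(\tau_m/\tau)$, and it vanishes identically unless $\tau_m\le2\tau/\varepsilon$. The sum therefore differs from the integral by $O(a_m/\tau_*)$. Since $k(\tau_m/\tau)=k(\tau_m/\tau_n)+o(1)$, the proof is complete. $\square$

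**Lemma 3.4.** *Let $X\neq\{0\}$ be admissible and $0<\kappa'<\kappa<1$. There are $\kappa''<\kappa$ and a motion such that*
$$\tfrac1qC_q(X)\|V^*g_n\|^q\le\kappa''+o(1),\qquad M(n,m)=\mu(m-n)+o(1),$$
*where $\mu:\mathbb Z\to\mathbb R$ is finitely supported, $\mu(0)=\kappa'$, and $-1<\mu(j)<\kappa'$ for $j\ne0$.*

*Proof.* Put
$$P=\int_0^1\varphi=\tfrac1q\|\xi+\eta\|^q-\tfrac1q\|\xi\|^q-\langle\eta,J^{-1}\xi\rangle.$$
By the minimality of $C_q(X)$, we can choose $\xi,\eta$ with $\frac1qC_q(X)\|\eta\|^q<(\kappa/\kappa')P$. Replacing $(\xi,\eta)$ by $(\xi+\eta,-\eta)$ changes $P$ into $\varphi(1)-P$. So we may also assume that $\varphi(1)\le2P$.

For a large integer $L$, let $l\in\{0,\dots,L\}$ be the largest integer such that
$$S:=\frac1L\sum_{i=0}^L\big(\varphi(l/L)-\varphi(i/L)\big)\le0.$$
As $L\to\infty$, we have $\varphi(l/L)\to P$ and $S\to0$. In particular, $0<l<L$ for large $L$. Define
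$$t(i)=\begin{cases}\min\{-i,l\}/L,&i\le0,\\ \max\{L+1-i,l\}/L,&i\ge1,\end{cases}\qquad\chi(i)=\varphi(l/L)-\varphi(t(i)).$$
Thus $t$ descends slowly from $l/L$ to $0$, jumps to $1$, and descends slowly back to $l/L$. Put
$$\mu(j)=\sum_i\big(t(i+1)-t(i)\big)\chi(i+j)=\Big(1+\frac1L\Big)\chi(j)-\frac1L\sum_{i=j-l}^{j+L-l}\chi(i).\tag{3.8}$$

The function $\chi$ is supported in $[1-l,L-l]$, so $\mu(0)=(1+\frac1L)\chi(0)-S$. We have $0\le\chi(i)<\chi(0)$ for $i<0$, and $\chi(1)\le\chi(i)\le0$ for $i>0$. Hence the initial sums of $\chi/L$ lie in $[S,\chi(0)]$, and its tail sums lie in $[S-\chi(0),0]$. The last sum in (3.8) is an initial sum when $j<0$ and a tail sum when $j>0$. Consequently,
$$-\chi(0)\le\mu(j)<\mu(0)\quad(j<0),\qquad\big(1+\tfrac1L\big)\chi(1)\le\mu(j)<\mu(0)\quad(j>0).$$
As $L\to\infty$, both $\mu(0)$ and $\chi(0)$ tend to $P$, while $\chi(1)\to P-\varphi(1)\ge-P$. Fix $L$ large and rescale $(\xi,\eta)$ so that $\mu(0)=\kappa'$. Then $\min\mu>-1$ and
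$$\kappa'':=\tfrac1qC_q(X)\|\eta\|^q(1+L^{1-q})<\kappa.$$

On the coordinates $-L\le j\le N+L+1$, define
$$x_m(j)=a_jJ^{-1}\big(\xi+t(m-j)\eta\big),\qquad x_*(j)=a_jJ^{-1}\big(\xi+\tfrac lL\eta\big),$$
$$(Vx)(j)=-\langle\eta,x(j)\rangle,\qquad g_n(j)=(a_j/a_n)^{p-1}\big(t(n-j+1)-t(n-j)\big).$$
Then (3.6) holds and $V(x_m-x_*)(j)=a_j\chi(m-j)$. The remaining assertions follow from (3.8) and three facts: $a_j/a_m=1+o(1)$ for $|j-m|\le L$; $\sum_ja_j^p=O(\tau_1^{1-\alpha})$ over the chosen coordinates; and $\sum_i|t(i+1)-t(i)|^q=1+L^{1-q}$. $\square$

*Proof of Theorem 3.2.* Choose $\alpha$ with $\vartheta(\alpha)<\theta$, and with $\alpha<\kappa/(2-\kappa)$ in case (a) or $\alpha<\kappa$ in case (b). Take the direct sum of the motions of Lemmas 3.3 and 3.4, with $\kappa'=1-k(1)$. It satisfies
$$\tfrac1qC_q(X)\|V^*g_n\|^q\le\kappa''+o(1),\qquad M(n,m)=k(\tau_m/\tau_n)+\mu(m-n)+o(1).$$
In particular, $c_n:=M(n,n)=1+o(1)$.

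If $m-n$ is a nonzero point of the support of $\mu$, then $M(n,m)=1-\kappa'+\mu(m-n)+o(1)$, and the main term lies in $(-1,1)$. Outside that support, $|M(n,m)|\le\sup|k|+o(1)$. Hence, for a fixed large $\tau_*$, the vectors
$$e_n=\frac{V(x_n-x_*)}{a_nc_n^{1/p}},\qquad e_n^*=c_n^{-1/q}g_n\qquad(1\le n\le N)$$
satisfy the hypotheses of Lemma 2.2, uniformly in $N$.

Place the families belonging to different $N$ on disjoint sets of coordinates of $\ell_p$, and apply Lemma 2.2 to their union. This gives one admissible space $F_0$. Let $A_N$ be $V$, regarded as an operator into $F_0$. If $\tau_*$ was taken large enough and $\varepsilon$ in Lemma 2.2 small enough, then
$$\sup_N\tfrac1qC_q(X)\|A_N\|^q<\kappa.$$
In $F_0$ we have $\|e_n\|=1$ and $JA_N(x_n-x_*)=a_n^{p-1}g_n$. Thus (3.6) is exactly the iteration (2.4), with $\gamma=1$ and $C_N=\ell_p(X)$. Its $N$-th residual is $a_Nc_N^{1/p}$. By (3.5) and Lemma 2.3, the space $F=\ell_p(F_0)$ satisfies
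$$\Theta(\ell_p(X),F;\kappa)\le\vartheta(\alpha)<\theta.\qquad\square$$

**Remark 3.5.** For $p=2$, $X=\mathbb R$ and $\kappa=\frac12$, the threshold in part (a) is $\frac14$, the exponent found in [13] for Polyak's step. For the same $p$ and $\kappa$, the exponent (1.3) is $\frac16$.

## 4. Application

The residual norm in Theorem 3.2 was constructed for the purpose. We now apply the same ideas to the usual norm of $L_p$. The first result shows that smoothness of $E_3$ reduces the loss for small steps. Suppose that
$$\|v+h\|^2\le\|v\|^2+2\|v\|\langle u,h\rangle+K\|h\|^2\tag{4.1}$$
whenever $v,h\in E_3$ and $u$ is a unit functional norming $v$. In $L_p$, this holds with $K=p-1$ by [12].

**Theorem 4.1.** *In the setting of Theorem 3.1, let $p>2$ and assume (4.1). Put*
$$\omega=K^{\frac p{p-2}}(2\kappa)^{\frac{2(p-1)}{p-2}}.$$
*If $\kappa\le\frac18$ and $\omega<1$, then $r_n=O(n^{-\vartheta(\omega)})$.*

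*Proof.* We keep the notation of the proof of Theorem 3.1. Taking $t=d_n/(2\kappa)$ in (3.2) and $z=z_n$ in (3.1) gives
$$\tfrac\gamma2(2\kappa)^{1-p}d_n^p\le\Delta(z_n,z_{n+1})\le w_nd_n.$$
Hence $d_n\le4\kappa r_n$, and so $r_{n+1}\ge r_n/2$. By (4.1) and $2r_nr_{n+1}\le r_n^2+r_{n+1}^2$,
$$\langle u_n,Gz_{n+1}\rangle\ge r_{n+1}-\frac{Kd_n^2}{2r_n}.$$
With $\delta=d_n/r_n$, we have
$$\frac{Kw_nd_n^2}{2r_n}-\Delta(z_n,z_{n+1})\le\frac{w_nr_n}2\big(K\delta^2-(2\kappa)^{1-p}\delta^p\big)\le\omega w_nr_{n+1},$$
because the bracket is positive only if $\delta^{p-2}<K(2\kappa)^{p-1}$. Thus (3.1) yields
$$\Delta(z_n,z)-\Delta(z_{n+1},z)\ge w_n\big((1-\omega)r_{n+1}-r(z)\big).\tag{4.2}$$

Fix $N$. For $j\le N$, put
$$S_j=(1-\kappa)w_Nr_N+(1-\omega)\sum_{i=j}^{N-1}w_ir_{i+1},\qquad T_j=\sum_{i=j}^Nw_i.$$
Summing (4.2) for $j\le n<N$ and adding (3.3) for $n=N$, we obtain (3.4) again. With $h_j=w_j/T_{j+1}$, it follows that
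$$S_j\ge S_{j+1}\big(1+(1-\omega)h_j\big)\ge S_{j+1}(1+h_j)^{1-\omega}.$$
So $S_jT_j^{\omega-1}$ is nonincreasing in $j$. Hence, for all $m\le N$,
$$(1-\kappa)\gamma^\omega r_N^{1+(p-1)\omega}\le\Gamma^\omega r_m^{1-\omega}.$$
It remains to choose $m$ with $r_m^p\le\Lambda/N$. $\square$

**Theorem 4.2.** *For every $p>2$ there are $c_p,c_p'>0$ such that (1.4) holds for all $\kappa\in(0,1)$.*

*Proof.* Note that $\alpha/p\le\frac1p-\vartheta(\alpha)\le\alpha$ for $0<\alpha<1$. The upper estimate in (1.4) follows from Theorem 4.1 for small $\kappa$, and from $\Theta\ge0$ for the remaining $\kappa$. We prove the lower estimate in three steps.

*Step 1: a stationary sequence.* For a finitely supported sequence $c=(c_i)_{i\in\mathbb Z}$ of nonnegative numbers, let
$$\Phi(c)=\sum_i(c_i^{p-1}-c_{i+1}^{p-1})(c_{i+1}-c_{i-1}).$$
Let $(u(t),v(t))$, $0\le t\le3$, run piecewise linearly through $(0,0)$, $(1,0)$, $(1,1)$, $(0,0)$, and extend it by zero. Take $c_{2i}=u(i/L)$ and $c_{2i+1}=v(i/L)$. As $L\to\infty$,
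$$\Phi(c)\to\oint(u^{p-1}-v^{p-1})\,d(v-u)=\frac1q-\frac1p>0.$$
By homogeneity, $\Phi$ takes arbitrarily large values.

Let $\varepsilon_n$ be the Rademacher functions, and put
$$\varrho_n=\varepsilon_n-\varepsilon_{n+1},\qquad\zeta_n=\big(\varrho_n,(c_{n-j})_{j\in\mathbb Z}\big)\in L_p\oplus_p\ell_p(\mathbb Z).$$
The number $\langle J\zeta_n-J\zeta_{n+1},\zeta_m\rangle$ depends only on $m-n$. Denote it by $\nu(m-n)$. The difference $\nu(1)-\nu(-1)$ equals $\Phi(c)$ plus a constant depending only on $p$. We can therefore fix $c$ and $K_1>0$, depending only on $p$, such that
$$\nu(1)>\nu(-1),\qquad\sup|\nu|\le K_1.\tag{4.3}$$

*Step 2: the data.* We work in
$$E=L_p\oplus_p\big(L_p\oplus_p\ell_p(\mathbb Z;L_p)\big)\oplus_p\ell_p(L_p),$$
which is isometric to $L_p$. Scalars are identified with constant functions. Let $A:E\to L_p$ be the sum of the first two $L_p$ components, so that $\|A\|^q\le2$. Put
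$$\gamma=\Big(\frac{q\kappa}{4C_q(L_p)}\Big)^{p-1},\qquad\delta=\min\Big\{\frac14,\Big(\frac\gamma{4K_1}\Big)^{1/(p-2)}\Big\}.$$
Then $\gamma^{q-1}C_q(E)\|A\|^q/q\le\kappa/2$. Define
$$b_0=\int_0^1(1+\delta\varrho_n)^{p-1},\qquad b_1=\delta\int_0^1(1+\delta\varrho_n)^{p-1}\varepsilon_n=\frac\delta4\big((1+2\delta)^{p-1}-(1-2\delta)^{p-1}\big).$$
We have $\delta^2\le b_1\le b_0\le2^{p-1}$, and hence $K_1\delta^p\le\gamma b_1/4$. By independence and symmetry,
$$\langle J(1+\delta\varrho_n),1+\delta\varrho_m\rangle=\pi(m-n),\qquad\pi(j)=\begin{cases}b_0+2b_1,&j=0,\\ b_0-b_1,&j=\pm1,\\ b_0,&|j|\ge2.\end{cases}$$

Apply Lemma 3.3 with $X=\mathbb R$, with $b_1/(3b_0)$ in place of $\kappa$, and with $\alpha=b_1/(6b_0)$. Multiply the vectors of the resulting motion by $(\gamma(b_0-b_1/3))^{1/p}$, and call them $s_m$ and $s_*$. The function $\tilde k=(b_0-b_1/3)k$ satisfies
$$\tilde k(1)\ge b_0-\tfrac23b_1,\qquad\sup\tilde k\le b_0-\tfrac13b_1.\tag{4.4}$$
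Set
$$x_m=(a_m,\ \delta a_m\zeta_m,\ s_m),\qquad x_*=(0,0,s_*),\qquad C_N=\operatorname{conv}\{x_*,x_1,\dots,x_{N+1}\}.$$
Then $Ax_m=a_m(1+\delta\varrho_m)$ and $Ax_*=0$.

*Step 3: verification of the iteration.* Put $\xi_n=Jx_n-\gamma A^*JAx_n-Jx_{n+1}$. Computing componentwise and using $a_{n+1}/a_n=1+o(1)$, we find
$$H(n,m):=\frac{\langle\xi_n,x_m-x_*\rangle}{a_n^{p-1}a_m}=\gamma\tilde k(\tau_m/\tau_n)+\delta^p\nu(m-n)-\gamma\pi(m-n)+o(1).$$
By (4.3) and (4.4),
$$\begin{aligned}H(n,n+1)&\ge\gamma b_1/12+o(1),\\ H(n,m)&\le-\gamma b_1/12+o(1)\qquad(m\ne n\pm1),\\ H(n,n+1)-H(n,n-1)&=\delta^p\big(\nu(1)-\nu(-1)\big)+o(1)\qquad(n\ge2).\end{aligned}$$
Fix $\tau_*$ so large that the first and third quantities are positive and the second is negative, for all $N,n,m$. Since $a_{n-1}<a_{n+1}$, the functional $\xi_n$ attains its maximum over $C_N$ at $x_{n+1}$. By (2.2), the points $x_n$ are the iterates of (2.4) with $A_N=A$.

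We have $\|Ax_N\|\ge a_N$, and $\ell_p(L_p)$ is isometric to $L_p$. So (3.5) and Lemma 2.3 give $\Theta(L_p,L_p;\kappa)\le\vartheta(\alpha)$. Therefore
$$\frac1p-\Theta(L_p,L_p;\kappa)\ge\frac\alpha p\ge\frac{\delta^2}{6p\,2^{p-1}}\ge c_p\,\kappa^{\frac{2(p-1)}{p-2}}.\qquad\square$$

## 5. A finite-dimensional example

In Hilbert spaces with $p=2$ and $\kappa<1$, the scheme (1.2) is the projected gradient method with step less than $2/\|G\|^2$. Its residuals are then nonincreasing, which explains the observation in [2, Example 5.1]. For $p>2$, the opposite behavior can last arbitrarily long.

**Example 5.1.** Let $p>2$ and $0<\kappa<1$. For a fixed $N$, the construction in Theorem 4.2 uses finitely many Rademacher functions and finitely many sequence coordinates. It therefore takes place in finite-dimensional spaces with their usual $\ell_p$ norms, of dimension depending on $N$. Take the polytope $C=C_N$, together with $Q=\{0\}$ and $B=0$. The problem is consistent, its normalized step size is at most $\kappa$, and
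$$r_n=\tau_n^{-\alpha}\|1+\delta\varrho_1\|_p,\qquad1\le n\le N+1.$$
Thus the residual increases strictly at each of the first $N$ steps. Moreover, $r_{N+1}/r_1=(\tau_1/\tau_*)^\alpha\to\infty$ as $N\to\infty$.

Formula (1.3) gives the exact exponent for the whole class of spaces. For $L_p$ itself, Theorem 4.2 determines the loss $\frac1p-\Theta(L_p,L_p;\kappa)$ only up to factors depending on $p$, and we do not know its exact value.
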